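\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SN}{\mathbb S_N}
\newcommand{\ksd}{\mathcal S}
\newcommand{\pset}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Where Kernels Cannot Measure Sample Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Stein discrepancies (KSDs) score a sample against an unnormalized target in closed form. In Euclidean space, a single slowly decaying kernel detects non-convergence for every dissipative target, wherever the target is located. We prove that on $N\times N$ covariance matrices such a kernel exists if and only if $N\le2$. For $N\ge3$, every kernel, in every parameterization, rates some sample that entirely misses a dissipative target at least as well as an arbitrarily large exact sample. For $N\ge5$ this happens even for Riemannian Gaussian targets of unit dispersion. We also determine all symmetric spaces of nonpositive curvature on which an invariant kernel detects non-convergence. They are the products of Euclidean, real hyperbolic, and complex hyperbolic spaces, where we give a closed-form kernel. On all the others, every invariant kernel fails for every dissipative target.
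\end{abstract}

\section{Introduction}

A sample produced by approximate inference is useful only if its averages are close to expectations under the target $P$. Stein discrepancies \citep{GM15} assess this without integrating under $P$, and kernel Stein discrepancies \citep{OGC17,CSG16,LLJ16} reduce the computation to a sum over pairs of sample points. \citet{GM17} discovered that the kernel must be chosen with care. In dimension three and higher, a sample that spreads to infinity can drive a light-tailed KSD to zero, whereas a slowly decaying inverse multiquadric (IMQ) kernel prevents this. The IMQ kernel can be fixed in advance, and its guarantee does not depend on where the target lies. It has become the standard choice.

Many parameters, with covariance matrices foremost among them, naturally belong to a curved, noncompact space. KSDs have been defined on manifolds \citep{BOPG22,XM21,QV25}, and Mat\'ern and heat kernels are available on noncompact symmetric spaces \citep{ASTB23}. The counterpart of the IMQ kernel has been missing. The Euclidean theory suggests that one only needs to find a kernel with heavy enough tails.

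We show that for covariance matrices of size three or more there is no such kernel. The result assumes no invariance, decay, or boundedness, so it covers Euclidean kernels in any fixed coordinates. It is not caused by separated modes or heavy-tailed targets: from size five on, it holds for translates of one geodesically strongly log-concave distribution. The cause is the Hilbert space structure that gives the KSD its closed form. We complement this result with a classification of the symmetric spaces of nonpositive curvature on which invariant kernels succeed.

Section~\ref{sec:setting} describes the spaces and targets. Section~\ref{sec:ksd} defines the KSD and a minimal standard of reliability. Section~\ref{sec:any} shows that no kernel meets this standard for covariance matrices, Section~\ref{sec:inv} gives the classification, and Section~\ref{sec:anchor} shows that knowledge of the target's location restores control. Section~\ref{sec:related} discusses related and future work. Proofs are in the appendices.

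\textbf{Notation}\quad We write $\Rightarrow$ for weak convergence, $e_i$ for the standard basis vectors, and $E_{ij}=e_ie_j^\top$. Matrices carry the Frobenius norm and inner product. The positive constants $c$ and $C$ may change from line to line.

\section{Targets on symmetric spaces}\label{sec:setting}

Let $M$ be a simply connected Riemannian symmetric space of nonpositive curvature, with dimension $d$, distance $\rho$, volume $dx$, and closed balls $B(x,r)$. It is the product of a Euclidean space and finitely many irreducible factors of noncompact type. Let $\log_xy\in T_xM$ be the initial velocity of the geodesic that travels from $x$ to $y$ in unit time.

Our main example is the space $\SN$ of positive definite $N\times N$ matrices with the metric $\tr(x^{-1}ux^{-1}v)$. Up to a constant factor, this is the Fisher metric of the centered normal model. Each invertible matrix $a$ acts on $\SN$ by the isometry $a\cdot x=axa^\top$, which corresponds to a linear change of variables in the data. We have $\SN=\R\times\SN^1$, where $\SN^1$ consists of the matrices with determinant one. The factor $\SN^1$ is a hyperbolic plane for $N=2$ and is irreducible of rank $N-1$ for all $N\ge2$.

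A target $P$ has a positive $C^1$ density $p$ with respect to $dx$ and score $b=\nabla\log p$. A \emph{sample} is a finitely supported probability measure.

\begin{definition}[Dissipativity]
For $\kappa,L>0$, a target belongs to $\pset(\kappa,L)$, with center $o$, if for all $x$,
\[
\ip{b(x)}{\log_xo}\ge\kappa\rho(x,o)^2-L\quad\text{and}\quad |b(x)|\le L(1+\rho(x,o)).
\]
It is \emph{dissipative} if it belongs to some $\pset(\kappa,L)$.
\end{definition}

In Euclidean space this includes the class studied by \citet{GM17}. The Riemannian Gaussian $\mathcal N_y$ \citep{SBBM17} has density proportional to $e^{-\rho(x,y)^2/2}$ and score $\log_xy$, so it lies in $\pset(1,1)$ with center $y$. Integrating the score along geodesics from $o$, and using that volume grows at most exponentially, gives
\begin{equation}\label{eq:tails}
ce^{-C\rho(x,o)^2}\le p(x)\le Ce^{-c\rho(x,o)^2}
\end{equation}
uniformly over $\pset(\kappa,L)$.

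\section{Stein's method with kernels on symmetric spaces}

\subsection{Defining the discrepancy}\label{sec:ksd}

The Langevin Stein operator maps a vector field $g$ to
\[
\mathcal T_Pg=\dv(pg)/p=\ip bg+\dv g .
\]
By a \emph{kernel} we mean the reproducing kernel of a Hilbert space $H$ of $C^1$ vector fields for which
\[
\ip{g(x)}v=\ip g{\Phi(x)v}_H\quad\text{and}\quad \dv g(x)=\ip g{\Psi(x)}_H,
\]
where $\Phi(x):T_xM\to H$ and $\Psi(x)\in H$ are continuous in $x$. Put $\xi_P(x)=\Phi(x)b(x)+\Psi(x)$. For any $Q$ that integrates $\|\xi_P\|_H$, the KSD is
\[
\ksd_P(Q)=\sup_{\|g\|_H\le1}\E_Q[\mathcal T_Pg]=\|\E_Q\,\xi_P\|_H .
\]
The \emph{size} of the kernel is $s(x)=(\|\Phi(x)\|_{\rm HS}^2+\|\Psi(x)\|_H^2)^{1/2}$, so that $\|\xi_P(x)\|_H\le s(x)(1+|b(x)|)$. We call the kernel \emph{bounded} if $s$ is bounded.

The function $\mathcal T_Pg$ depends only on the measure $P$ and the field $g$, and not on the metric. Our definition therefore includes every sufficiently smooth Euclidean KSD in any global chart, such as log-Cholesky coordinates. It also includes diffusion KSDs with a fixed diffusion matrix \citep{BBDGM19}, second-order KSDs, for which $H$ consists of gradients \citep{BOPG22}, and KSDs built from any fixed family of vector fields.

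Detecting convergence presents no new difficulty, as we verify in Appendix~\ref{app:detect}.

\begin{proposition}[Bounded KSDs detect convergence]\label{prop:detect}
If the kernel is bounded and $P$ is dissipative, then $\E_P\,\xi_P=0$, and $\ksd_P(Q_m)\to0$ whenever $Q_m\to P$ in $1$-Wasserstein distance.
\end{proposition}

To discuss non-convergence for arbitrary kernels we need a scale. Let $\sigma(P)^2=\E_P\|\xi_P\|_H^2$. The expected squared KSD of $n$ independent draws from $P$ is at least $\sigma(P)^2/n$, with equality when $\E_P\,\xi_P=0$.

\begin{definition}[Reliability]
A kernel is \emph{reliable} for a class of targets if there exist $n$ and $R$ such that
\[
\ksd_P(Q)^2>\sigma(P)^2/n
\]
for every $P$ in the class and every sample $Q$ whose points all lie at distance at least $R$ from the center of $P$.
\end{definition}

This asks only that enough exact draws should beat a sample that misses the target altogether. For a bounded kernel, it follows from any bound on the bounded Lipschitz distance that holds uniformly over $\pset(\kappa,L)$ and vanishes with the KSD. On $\R^d$, the coercive test function of \citet{GM17} and translation invariance make their IMQ kernel reliable for every $\pset(\kappa,L)$.

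\subsection{Ruling out every kernel for covariance matrices}\label{sec:any}

\begin{theorem}[KSD fails for covariance matrices]\label{thm:main}
Let $M=\SN$.
\begin{enumerate}
\item[(a)] If $N\ge3$, there is an $L$ such that no kernel is reliable for $\pset(\frac12,L)$.
\item[(b)] If $N\ge5$, no kernel is reliable for the Gaussian family $\{\mathcal N_y:y\in\SN\}$.
\item[(c)] In either case, suppose that $s\le1$. For every $n\ge2$ there are a target $P$ in the class, centered within $C\log n$ of $I$, and an equally weighted $n$-point sample $Q_n$, with every point at distance at least $\log n$ from the center, such that
\[
\ksd_P(Q_n)\le C\,\frac{\log n}{\sqrt n}.
\]
The constant $C$ depends only on $N$.
\end{enumerate}
\end{theorem}

By part (c), off-target samples attain the Monte Carlo rate up to a logarithm, for targets whose centers have condition number polynomial in $n$. Selecting among a few kernels does not help. Applying (c) to the average of $m$ kernels of size at most one makes all $m$ KSDs at most $C\sqrt{m/n}\,\log n$ simultaneously.

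The proof in Appendix~\ref{app:main} starts from a small cloud of mass, divided into pieces that are pulled by distant targets from different directions. The pulls cancel. We then fix one target and place isometric copies of the pieces so that each sees that target in its assigned direction. To detect the resulting sample, a test field must tell the pieces apart. In $\SN$ we can arrange that this amounts to deciding whether a point lies on, or merely near, a surface determined by the target. Averaging over these surfaces is a smoothing operation on $L^2$, and an $L^2$ estimate extends without loss to features in any Hilbert space. Hence no kernel can make the distinction for all targets at once.

\subsection{Classifying the spaces with a successful invariant kernel}\label{sec:inv}

A kernel is \emph{invariant} if the identity component of the isometry group acts on $H$ by pushforward and preserves its norm. This generalizes radial kernels on $\R^d$. Invariant kernels have constant size.

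Suppose first that $M=M_1\times\dots\times M_m$, where each factor is Euclidean, real hyperbolic, or complex hyperbolic. Let $\rho_i$ be the distance in the $i$th factor. For a Euclidean factor set $\psi_i=(1+\rho_i^2)^{1/2}-1$. For a hyperbolic factor set $\psi_i=r_i\log\cosh(\rho_i/r_i)$, where $\rho_i/r_i$ is the standard distance given in \eqref{eq:ball}. With $\psi=\sum_i\psi_i$ and $\psi_\theta=\sum_i\theta_i\psi_i$, define
\begin{equation}\label{eq:kernel}
k(x,y)=-\frac{\nabla_x\nabla_y\psi(x,y)}{\sqrt{1+\psi(x,y)}}
-\bigoplus_{i=1}^m\nabla_{x_i}\nabla_{y_i}\int_{[1,2]^m}\sqrt{1+\psi_\theta(x,y)}\,d\theta .
\end{equation}
The integral is an elementary function of $\psi_1,\dots,\psi_m$. The first term identifies limits, and the second prevents mass from escaping.

\begin{theorem}[Multiquadric KSD detects non-convergence]\label{thm:pos}
On such a product, \eqref{eq:kernel} is an invariant kernel that is reliable for every $\pset(\kappa,L)$. For every dissipative $P$ and every sequence of samples, $\ksd_P(Q_n)\to0$ implies $Q_n\Rightarrow P$.
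\end{theorem}

The proof is in Appendix~\ref{app:pos}. Each remaining irreducible factor has an isometry group with Kazhdan's property (T) \citep{BHV08}. This forces invariant kernels to decay exponentially along that factor, apart from a component that ignores the factor entirely. In Appendix~\ref{app:neg} we deduce that invariant kernels then fail for each individual target.

\begin{theorem}[Invariant KSDs fail under property (T)]\label{thm:neg}
Suppose that some irreducible non-Euclidean factor of $M$ is neither real nor complex hyperbolic. For every invariant kernel and every dissipative $P$, there are equally weighted $n$-point samples $Q_n$, with every point at distance at least $\log n$ from the center, such that $\ksd_P(Q_n)=O(\log n/\sqrt n)$.
\end{theorem}

Together, Theorems~\ref{thm:main}, \ref{thm:pos}, and \ref{thm:neg} give two exact criteria.

\begin{corollary}[Where kernels succeed]
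The space $\SN$ has a kernel that is reliable for every $\pset(\kappa,L)$ if and only if $N\le2$. A space $M$ has an invariant kernel that detects non-convergence for some dissipative target, or equivalently for all of them, if and only if it is a product of Euclidean, real hyperbolic, and complex hyperbolic spaces.
\end{corollary}

\subsection{Anchoring the kernel at the target}\label{sec:anchor}

Theorem~\ref{thm:main} concerns a kernel chosen before the target. If the center $o$ is known, the standard Euclidean argument applies. In the normal coordinates $z=\log_ox$, let
\[
k^o(z,z')=k_{\rm Mat}(z,z')I+\frac{z\,z'^\top}{\sqrt{(1+|z|^2)(1+|z'|^2)}},
\]
where $k_{\rm Mat}$ is the Mat\'ern kernel of smoothness $5/2$.

\begin{proposition}[Anchored KSD detects non-convergence]\label{prop:anchor}
On any $M$, if $P$ is dissipative with center $o$, then the KSD of $k^o$ tends to zero along samples $Q_n$ only if $Q_n\Rightarrow P$. Its value is unchanged when one isometry is applied to $P$, $o$, and $Q_n$.
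\end{proposition}

The proof is in Appendix~\ref{app:anchor}. Thus adapting the kernel to the target, which is optional in Euclidean space, is required for a location-independent guarantee on covariance matrices.

\section{Related and future work}\label{sec:related}

The closest results are Theorems 6 and 8 of \citet{GM17}. We borrow their packing construction for Theorem~\ref{thm:neg} and their use of a coercive test function for Theorem~\ref{thm:pos}. \citet{HSR20}, \citet{BSGM24}, and \citet{KBGM22} broaden the sufficient conditions for convergence control. The failures exhibited in this literature come from kernels whose test functions grow too slowly, and a different kernel repairs them. \citet{WK20} describe a failure caused by widely separated modes, and \citet{Smola26} one caused by using finitely many test functions. Theorem~\ref{thm:main}(b) involves none of these features. On manifolds, \citet{BOPG22} and \citet{QV25} obtain convergence results in the compact case, and the latter also study separation on noncompact spaces such as $\SN$.

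Restrictions on particular kernels on curved spaces are well known. For example, geodesic Gaussian kernels are positive definite at all bandwidths only on flat spaces \citep{FLH15}. The negative definiteness of $\log\cosh\rho$ goes back to \citet{FH74}. The decay estimate behind Theorem~\ref{thm:neg} is due to \citet{Cowling79} and \citet{CHH88}. The idea that Hilbert space factorizations cannot distinguish exact from approximate incidence comes from the work of \citet{Lafforgue08} and \citet{LS11} on $SL_3$. Lemma~\ref{lem:smooth} is an elementary estimate of that type. Our contribution there is a configuration of targets and samples that turns such an estimate into cancellation of the Stein operator, with no invariance assumption.

We do not know whether a non-invariant kernel can be reliable for the Gaussian family alone when $N\in\{3,4\}$, since Lemma~\ref{lem:surround} requires $N\ge5$. We have also not classified general symmetric spaces by the existence of reliable non-invariant kernels. Finally, it would be useful to know whether the anchor of Proposition~\ref{prop:anchor} can safely be estimated from the sample under evaluation.

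\begin{thebibliography}{99}
\bibitem[Azangulov et~al.(2023)]{ASTB23} Azangulov, I., Smolensky, A., Terenin, A., and Borovitskiy, V. Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces II: non-compact symmetric spaces. arXiv:2301.13088, 2023.
\bibitem[Barp et~al.(2019)]{BBDGM19} Barp, A., Briol, F.-X., Duncan, A., Girolami, M., and Mackey, L. Minimum Stein discrepancy estimators. \emph{NeurIPS}, 2019.
\bibitem[Barp et~al.(2022)]{BOPG22} Barp, A., Oates, C., Porcu, E., and Girolami, M. A Riemann--Stein kernel method. \emph{Bernoulli}, 28, 2022.
\bibitem[Barp et~al.(2024)]{BSGM24} Barp, A., Simon-Gabriel, C.-J., Girolami, M., and Mackey, L. Targeted separation and convergence with kernel discrepancies. \emph{JMLR}, 25, 2024.
\bibitem[Bekka et~al.(2008)]{BHV08} Bekka, B., de la Harpe, P., and Valette, A. \emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.
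\bibitem[Bhatia(2007)]{Bhatia07} Bhatia, R. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem[Carbery \& Wright(2001)]{CW01} Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.
\bibitem[Chwialkowski et~al.(2016)]{CSG16} Chwialkowski, K., Strathmann, H., and Gretton, A. A kernel test of goodness of fit. \emph{ICML}, 2016.
\bibitem[Cowling(1979)]{Cowling79} Cowling, M. Sur les coefficients des repr\'esentations unitaires des groupes de Lie simples. \emph{Lecture Notes in Math.}, 739, 1979.
\bibitem[Cowling et~al.(1988)]{CHH88} Cowling, M., Haagerup, U., and Howe, R. Almost $L^2$ matrix coefficients. \emph{J. Reine Angew. Math.}, 387, 1988.
\bibitem[Faraut \& Harzallah(1974)]{FH74} Faraut, J. and Harzallah, K. Distances hilbertiennes invariantes sur un espace homog\`ene. \emph{Ann. Inst. Fourier}, 24, 1974.
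\bibitem[Feragen et~al.(2015)]{FLH15} Feragen, A., Lauze, F., and Hauberg, S. Geodesic exponential kernels: when curvature and linearity conflict. \emph{CVPR}, 2015.
\bibitem[Gorham \& Mackey(2015)]{GM15} Gorham, J. and Mackey, L. Measuring sample quality with Stein's method. \emph{NIPS}, 2015.
\bibitem[Gorham \& Mackey(2017)]{GM17} Gorham, J. and Mackey, L. Measuring sample quality with kernels. \emph{ICML}, 2017. arXiv:1703.01717.
\bibitem[Hodgkinson et~al.(2020)]{HSR20} Hodgkinson, L., Salomone, R., and Roosta, F. The reproducing Stein kernel approach for post-hoc corrected sampling. arXiv:2001.09266, 2020.
\bibitem[Kanagawa et~al.(2022)]{KBGM22} Kanagawa, H., Barp, A., Gretton, A., and Mackey, L. Controlling moments with kernel Stein discrepancies. arXiv:2211.05408, 2022.
\bibitem[Lafforgue(2008)]{Lafforgue08} Lafforgue, V. Un renforcement de la propri\'et\'e (T). \emph{Duke Math. J.}, 143, 2008.
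\bibitem[Lafforgue \& de la Salle(2011)]{LS11} Lafforgue, V. and de la Salle, M. Noncommutative $L^p$-spaces without the completely bounded approximation property. \emph{Duke Math. J.}, 160, 2011.
\bibitem[Liu et~al.(2016)]{LLJ16} Liu, Q., Lee, J., and Jordan, M. A kernelized Stein discrepancy for goodness-of-fit tests. \emph{ICML}, 2016.
\bibitem[Oates et~al.(2017)]{OGC17} Oates, C., Girolami, M., and Chopin, N. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem[Qu \& Vemuri(2025)]{QV25} Qu, X. and Vemuri, B. Theory and applications of kernel Stein's method on Riemannian manifolds. arXiv:2501.00695, 2025.
\bibitem[Said et~al.(2017)]{SBBM17} Said, S., Bombrun, L., Berthoumieu, Y., and Manton, J. Riemannian Gaussian distributions on the space of symmetric positive definite matrices. \emph{IEEE Trans. Inf. Theory}, 63, 2017.
\bibitem[Smola(2026)]{Smola26} Smola, D. M. MCMC can see can't see. arXiv:2610.20020, 2026.
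\bibitem[Wenliang \& Kanagawa(2020)]{WK20} Wenliang, L. and Kanagawa, H. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
\bibitem[Xu \& Matsuda(2021)]{XM21} Xu, W. and Matsuda, T. Interpretable Stein goodness-of-fit tests on Riemannian manifolds. \emph{ICML}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:detect}: Bounded KSDs detect convergence}\label{app:detect}

The map $\xi_P$ is continuous with at most linear growth, so it is $P$-integrable by \eqref{eq:tails}. Take compactly supported cutoffs $0\le\chi_r\le1$ with $\chi_r\to1$ pointwise and $|\nabla\chi_r|\le C/r$. Every $g\in H$ is bounded, and the divergence theorem gives $\E_P[\chi_r\mathcal T_Pg]=-\E_P\ip{\nabla\chi_r}g\to0$. Hence $\E_P\,\xi_P=0$.

If $Q_m\to P$ in Wasserstein distance, couple $X_m\sim Q_m$ and $X\sim P$ so that $\E\rho(X_m,X)\to0$. Continuity and uniform integrability give $\E\|\xi_P(X_m)-\xi_P(X)\|_H\to0$.

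\section{Proof of Theorem~\ref{thm:main}: KSD fails for covariance matrices}\label{app:main}

The theorem follows from the next result. The random matrix $\gamma$ in its statement is needed only for unbounded kernels. We write $\gamma P$ for the pushforward of $P$ by $x\mapsto\gamma\cdot x$.

\begin{proposition}[Off-target measures with exponentially small KSD]\label{prop:core}
Consider the Gaussian family with $N\ge5$, or $\pset(\frac12,L)$ with $N\ge3$ and a suitable $L\ge1$. There are $c,C$, depending only on $N$, such that for each $t\ge C$ there is a random triple $(Y,P_Y,Q_Y)$ with the following properties. The target $P_Y$ belongs to the class, has center $Y\in B(I,Ct)$, and has score $\log_xY$ on $B(Y,2)$. The probability measure $Q_Y$ is supported in $\{t/2\le\rho(\cdot,Y)\le Ct\}$. For every kernel and every independent, compactly supported random $\gamma\in GL_N$,
\[
\E\,\ksd_{\gamma P_Y}(\gamma Q_Y)^2\le Ce^{-ct}s_*^2,\qquad\text{where}\quad s_*^2=\sup_{x\in B(I,Ct)}\E\,s(\gamma\cdot x)^2 .
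\]
\end{proposition}

\paragraph{Part (c).} Take $\gamma=I$ and a realization with $\ksd_{P_Y}(Q_Y)^2\le Ce^{-ct}$. The empirical measure of $n$ independent draws from $Q_Y$ has expected squared KSD at most $Ce^{-ct}+Ct^2/n$. Now take $t$ to be a large multiple of $\log n$.

\paragraph{Parts (a) and (b).} Suppose that a kernel is reliable with constants $n$ and $R$. In this paragraph, constants may depend on the kernel. We show that its size varies at most polynomially on average, which cannot offset the exponential factor in Proposition~\ref{prop:core}.

Define
\[
\sigma_0(y)^2=\int_{B(y,2)}\|\Phi(z)\log_zy+\Psi(z)\|_H^2\,dz .
\]
By \eqref{eq:tails}, a target in the class with center $y$ and score $\log_zy$ on $B(y,2)$ has $\sigma(P)\ge c\sigma_0(y)$. Reliability applied to $\mathcal N_y$ and $\delta_z$ shows that $s>0$ everywhere and that
\begin{equation}\label{eq:dirac}
\sigma_0(y)\le C(1+\rho(y,z))\,s(z)\quad\text{whenever }\rho(y,z)\ge R.
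\end{equation}
For a unit ball $B$ and $z\in B$, the quadratic form $(v,r)\mapsto\int_B(\ip v{\log_zy}+r)^2dy$ on $T_zM\times\R$ is positive definite. This holds uniformly in $z$ and $B$, by compactness and homogeneity. Apply it to $(g(z),\dv g(z))$, sum over $g$ in an orthonormal basis of $H$, and integrate over $z\in B$ to obtain
\begin{equation}\label{eq:local}
\int_Bs^2\le C\int_B\sigma_0^2 .
\end{equation}

Using \eqref{eq:dirac} with two fixed points $z$ at distance $2R$ from each other gives $\sigma_0(y)\le C(1+\rho(y,I))$ for all $y$. By \eqref{eq:local}, $\sigma_0$ is positive somewhere in every unit ball. Using \eqref{eq:dirac} with two such points $y$ at least $2R$ apart gives $s(z)\ge c/(1+\rho(z,I))$ for all $z$. A second use of \eqref{eq:local} yields
\begin{equation}\label{eq:poly}
\int_{B(x,1)}s^2\le C(1+\rho(x,I))^2,\qquad \int_{B(x,1)}\sigma_0^2\ge c(1+\rho(x,I))^{-2}.
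\end{equation}

Let $\gamma$ have the $O(N)$-bi-invariant law for which $\gamma\cdot I$ is uniform on $B(I,1)$. Bi-invariant measures on $GL_N$ commute under convolution, because transposition fixes each of them and reverses products. Hence $\gamma\cdot x$ has the law of $qx^{1/2}\gamma\cdot I$, with $q$ independent and uniform on $O(N)$. This is a mixture of uniform laws on unit balls whose centers are at distance $\rho(x,I)$ from $I$. So \eqref{eq:poly} gives $s_*^2\le Ct^2$ and $\E\,\sigma_0(\gamma\cdot Y)^2\ge ct^{-2}$.

By the law of large numbers, the inequality defining reliability extends in non-strict form from samples to compactly supported measures. For large $t\ge2R$ we conclude that
\[
ct^{-2}\le\E\,\sigma(\gamma P_Y)^2/n\le\E\,\ksd_{\gamma P_Y}(\gamma Q_Y)^2\le Ct^2e^{-ct}.
\]
This is false as $t\to\infty$. It remains to prove Proposition~\ref{prop:core}, for which we need three lemmas.

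\subsection{Matrix logarithms}

Identify $T_x\SN$ isometrically with the symmetric matrices by $v\mapsto x^{-1/2}vx^{-1/2}$. Then $\log_xy=\log(x^{-1/2}\cdot y)$, and tangent vectors to $\SN^1$ are traceless. For a two-dimensional subspace $F\subset\R^N$ with orthogonal projection $\Pi_F$, put $J(F)=\Pi_F-\frac2NI$. Let $F_0=\spn(e_1,e_2)$ and $J_0=J(F_0)$. For $N\ge3$ we have $0.8\le\|J(F)\|\le\sqrt2$.

\begin{lemma}[Matrix logarithms]\label{lem:log}
The following estimates hold for $x,y\in\SN$.
\begin{enumerate}
\item[(i)] $\|\log x-\log y\|\le\rho(x,y)$.
\item[(ii)] $\|\log(e^E\cdot x)-\log x\|\le C\|E\|(1+\|\log x\|)$ whenever $\|E\|\le1$.
\item[(iii)] $\|\log(a\cdot e^{tJ_0})-tJ(aF_0)\|$ is bounded over $t\ge0$ and $a$ in any compact subset of $GL_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the exponential metric increasing property \citep[Ch.~6]{Bhatia07}.

For (ii), the path $x_r=e^{rE}\cdot x$, $r\in[0,1]$, satisfies $\dot x_r=Ex_r+x_rE^\top$ and $\|\log x_r\|\le\|\log x\|+C$. In an orthonormal eigenbasis of $x_r$ with eigenvalues $e^{z_i}$, the derivative of $\log x_r$ has entries
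\[
(\epsilon_{ij}e^{z_j}+\epsilon_{ji}e^{z_i})\frac{z_i-z_j}{e^{z_i}-e^{z_j}},
\]
where $\epsilon_{ij}$ are the entries of $E$ in that basis. Since $u/(1-e^{-u})\le1+u$ for $u\ge0$, these are bounded by $(|\epsilon_{ij}|+|\epsilon_{ji}|)(1+|z_i-z_j|)$. Integrate over $r$.

For (iii), write $a=qr$ with $q$ orthogonal and $r$ upper triangular, so that $aF_0=qF_0$. The diagonal of $J_0$ is nonincreasing, so $e^{-tJ_0/2}re^{tJ_0/2}$ and its inverse are bounded. Hence $a\cdot e^{tJ_0}$ stays within bounded distance of $q\cdot e^{tJ_0}=e^{tJ(aF_0)}$. Apply (i).
\end{proof}

\subsection{Surrounding a point with distant centers}

For a matrix $Z$ supported in rows $3,\dots,N$ and columns $1,2$, put $U(Z)=I+Z=e^Z$. Then $U(Z)U(Z')=U(Z+Z')$. Let $\W$ be the space of such matrices with $Z_{32}=0$.

\begin{lemma}[Surrounding directions]\label{lem:surround}
If $N\ge5$, there are finitely many $Z_j\in\W$ and a $\lambda\in(0,\frac14]$ such that
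\[
\max_j\ \ip A{J(x_0^{-1/2}U(-Z_j)F_0)}\ge3\lambda\|A\|
\]
for every traceless symmetric $A$ and every $x_0\in B(I,1)$.
\end{lemma}

\begin{proof}
By compactness, it suffices to find, for each $x_0$ and each $A\ne0$, one $Z\in\W$ that makes the inner product positive.

The planes $U(-Z)F_0$ with $Z\in\W$ are dense among the planes that meet $G_0=\spn(e_2,e_4,\dots,e_N)$ nontrivially. Indeed, such a plane is $\spn(u,v)$ with $u\in G_0$, and it has the required form as soon as $u_2v_1\ne0$. Put $G=x_0^{-1/2}G_0$. It is now enough to show that if $\tr(A\Pi_F)\le0$ for every plane $F$ meeting $G$ nontrivially, then $A=0$.

Choose an orthonormal basis whose first $N-2$ vectors span $G$, and let $a_i$ be the diagonal entries of $A$ in it. Then $a_i+a_j\le0$ for every pair except possibly $\{N-1,N\}$. Give weight $\frac1{N-2}$ to the pairs $i\le N-2<j$, and weight $\frac{N-4}{(N-2)(N-3)}$ to the pairs $i<j\le N-2$. These weights are positive, and those at each index sum to one. The weighted sum of the $a_i+a_j$ is therefore $\tr A=0$, so every term vanishes. Since $N-2\ge3$, all the $a_i$ vanish.

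The bases of $G$ and $G^\perp$ were arbitrary, so both diagonal blocks of $A$ are zero. Finally, take orthonormal $u,u'\in G$ and a unit vector $v\in G^\perp$. The planes $\spn(u',u\pm v)$ give $\pm\ip{Au}v\le0$, so the off-diagonal block is zero as well.
\end{proof}

\subsection{Averaging hides small displacements}

Let $\theta=(\theta_0,\theta_4,\dots,\theta_N)$ be uniform on $\Theta=[0,1]^{N-2}$, and define
\[
m(\theta)=-\theta_0E_{31}+\sum_{i\ge4}(\theta_iE_{i2}-\theta_0\theta_iE_{i1})\in\W .
\]

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\mathcal H$ be a separable Hilbert space and $h\in L^2(\W\times\Theta;\mathcal H)$. If $\zeta:\Theta\to\W$ is measurable and $\|\zeta(\theta)\|\le\varepsilon$ for all $\theta$, then
\[
\int_0^1\!\!\int_\W\Big\|\E_\theta\big[h(V-wm(\theta)+\zeta(\theta),\theta)-h(V-wm(\theta),\theta)\big]\Big\|^2dV\,dw\le C\varepsilon^{1/2}\|h\|_{L^2}^2 ,
\]
where $C$ depends only on $N$.
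\end{lemma}

\begin{proof}
Expanding in an orthonormal basis reduces the claim to scalar $h$. At frequency $\omega$, the Fourier transform in $V$ of the expression inside the norm is
\[
\E_\theta\big[e^{-iw\ip\omega{m(\theta)}}h_\omega(\theta)\big],\qquad h_\omega(\theta)=(e^{i\ip\omega{\zeta(\theta)}}-1)\,\hat h(\omega,\theta).
\]
Expand its squared modulus and integrate over $w$. By Schur's test, the result is at most $\Lambda(\omega)\,\E_\theta|h_\omega|^2$, where
\[
\Lambda(\omega)=\sup_\theta\ \E_{\theta'}\min\{1,\,2/|q_\theta(\theta')|\},\qquad q_\theta(\theta')=\ip\omega{m(\theta')-m(\theta)} .
\]
The entries of $m$ are, up to sign, distinct nonconstant monomials of degree at most two. Thus $\|q_\theta\|_{L^2(\Theta)}\ge c\|\omega\|$. A polynomial $q$ of degree at most two satisfies $|\{\theta'\in\Theta:|q(\theta')|\le r\}|\le C(r/\|q\|_{L^2(\Theta)})^{1/2}$ \citep{CW01}. Therefore
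\[
\Lambda(\omega)\le C\int_0^1(r\|\omega\|)^{-1/2}dr\le C\|\omega\|^{-1/2}.
\]
Also $|h_\omega|^2\le\min\{4,\varepsilon^2\|\omega\|^2\}|\hat h|^2$. The product of these two factors is at most $C\varepsilon^{1/2}$ for every $\omega$, and Plancherel's theorem completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core} for Gaussian targets}\label{app:gauss}

Let $N\ge5$, take $Z_j$ and $\lambda$ from Lemma~\ref{lem:surround}, and let $t$ be large. Set
\[
T=\lfloor e^{\lambda t/6}\rfloor,\quad D=-4(\log T)\big(E_{11}+E_{33}-\tfrac2NI\big),\quad y_*=e^{tJ_0+D},\quad y_j=U(-Z_j)\cdot y_* .
\]
These points have determinant one, and $\rho(y_*,e^{tJ_0})=\|D\|\le\lambda t$. Write points of $\SN$ as $x=(u,x_0)\in\R\times\SN^1$, and define
\[
\beta_j(x)=\log_xy_j=(-u,\ \log_{x_0}y_j).
\]

\paragraph{Step 1: A cloud in equilibrium.}
For $x_0\in B(I,1)$, Lemma~\ref{lem:log}(i) and (iii) give
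\begin{equation}\label{eq:dir}
\|\log_{x_0}y_j-tJ(x_0^{-1/2}U(-Z_j)F_0)\|\le\lambda t+C.
\end{equation}
By Lemma~\ref{lem:surround}, the convex hull of the vectors $\log_{x_0}y_j$ therefore contains the ball of radius $\lambda t$ in $T_{x_0}\SN^1$. The function
\[
f_0(x)=\exp\big(-u^2/2-\lambda t\,\rho(x_0,I)^2/2\big)
\]
has $\nabla\log f_0=(-u,\lambda t\log_{x_0}I)$. Hence, for $x_0\in B(I,1)$, there are weights $w_j(x)\ge0$ with
\begin{equation}\label{eq:balance}
\sum_jw_j(x)=1,\qquad\sum_jw_j(x)\beta_j(x)=\nabla\log f_0(x).
\end{equation}
Choosing the solution of least Euclidean norm makes the weights Borel functions.

Let $0\le\chi\le1$ be smooth with $|\nabla\chi|\le C$. Choose it equal to one on $\{\rho(x_0,I)\le\frac12,\ |u|\le\sqrt t\}$ and supported in $\{\rho(x_0,I)\le1,\ |u|\le\sqrt t+1\}$. Let $f$ be the probability density proportional to $\chi f_0$. Since $\int\chi f_0\ge ct^{-d/2}$ and $f_0\le e^{-ct}$ wherever $\nabla\chi\ne0$,
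\begin{equation}\label{eq:cut}
\int|f\,\nabla\log f_0-\nabla f|\,dx\le Ce^{-ct}.
\end{equation}

\paragraph{Step 2: A random center and its off-target measure.}
Let $\Delta$ be the linear map of $\W$ that multiplies the entries $(3,1)$ and $(i,2)$ by $T^{1/2}$ and the entries $(i,1)$ by $T^{3/2}$, for $i\ge4$. For $A\in\W$ and $\theta\in\Theta$ put
\[
\ell(\theta)=I+T\theta_0E_{21}+T\sum_{i\ge4}\theta_iE_{i3},\qquad a(A,\theta)=U(\Delta A)\,\ell(\theta).
\]
Direct multiplication gives $\ell^{-1}=2I-\ell$ and
\begin{equation}\label{eq:conj}
T^{-1/2}\,\ell E_{32}\ell^{-1}=T^{-1/2}E_{32}+\Delta m(\theta).
\end{equation}
For $Z\in\W$, the matrix $\ell Z\ell^{-1}$ agrees with $Z$ except in the entries $(i,1)$, $i\ge4$, which become $Z_{i1}+T\theta_iZ_{31}-T\theta_0Z_{i2}$. Hence
\begin{equation}\label{eq:shift}
a(A,\theta)\,U(Z_j)=a(A+\zeta_j(\theta),\theta),\qquad \zeta_j(\theta)=\Delta^{-1}(\ell Z_j\ell^{-1}),\qquad\|\zeta_j(\theta)\|\le CT^{-1/2}.
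\end{equation}

Draw $w$ uniformly from $[0,1]$ and, independently, $V$ uniformly from the unit cube of $\W$. Define
\[
Y=U(T^{-1/2}wE_{32}+\Delta V)\cdot y_*,\qquad P_Y=\mathcal N_Y,\qquad a_\theta=a(V-wm(\theta),\theta).
\]
Given $(w,V)$, draw $\theta$ uniformly, draw $x$ independently from $f$, and draw $j$ with probabilities $w_j(x)$. Let $Q_Y$ be the law of $a_\theta U(Z_j)\cdot x$.

We next locate the target as seen from each piece of $Q_Y$. By \eqref{eq:conj},
\[
Y_{\theta,j}:=(a_\theta U(Z_j))^{-1}\cdot Y=U(T^{-1/2}wE_{32})\,U(-Z_j)\,\ell(\theta)^{-1}\cdot y_* .
\]
The diagonal matrix $y_*$ satisfies $(y_*)_{22}/(y_*)_{11}=(y_*)_{ii}/(y_*)_{33}=T^4$ for $i\ge4$. So $y_*^{-1/2}\ell^{-1}y_*^{1/2}=I+O(1/T)$, and $\rho(\ell^{-1}\cdot y_*,y_*)\le C/T$. Thus $Y_{\theta,j}$ is within $C/T$ of $U(T^{-1/2}wE_{32})\cdot y_j$. Lemma~\ref{lem:log}(i) and (ii) now give
\begin{equation}\label{eq:score}
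|\log_xY_{\theta,j}-\beta_j(x)|\le CtT^{-1/2}\qquad\text{whenever }x_0\in B(I,1).
\end{equation}
Together with \eqref{eq:dir}, this places the support of $Q_Y$ at distance between $t/2$ and $Ct$ from $Y$.

Let $\mathcal K\subset\W$ be a cube, independent of $t$, that contains all values of $V-wm(\theta)$ and $V-wm(\theta)+\zeta_j(\theta)$. For $A\in\mathcal K$, the entries of $a(A,\theta)$ and its inverse are polynomially bounded in $T$. So $a(A,\theta)$ maps the support of $f$ into $B(I,Ct)$. For the same reason $Y\in B(I,Ct)$.

\paragraph{Step 3: Cancellation.}
Let $\mathcal H$ be the Hilbert space of square-integrable $H$-valued functions of $\gamma$. For $a=a(A,\theta)$ with $A\in\mathcal K$, define $h_j(a)\in\mathcal H$ by
\[
h_j(a)=\int w_j(x)f(x)\big[\Phi(\gamma a\cdot x)\,(\gamma a)_*\beta_j(x)+\Psi(\gamma a\cdot x)\big]dx ,
\]
where $(\gamma a)_*$ is the differential of the isometry. Then $\|h_j(a)\|_{\mathcal H}\le Cts_*$.

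Let $\tilde g$ be the pullback of $g\in H$ by $\gamma a$. By \eqref{eq:balance} and the divergence theorem,
\[
\Big\langle g,\sum_jh_j(a)\Big\rangle_H=\int f\big(\ip{\nabla\log f_0}{\tilde g}+\dv\tilde g\big)=\int\ip{f\nabla\log f_0-\nabla f}{\tilde g}.
\]
Since $|\tilde g(x)|\le s(\gamma a\cdot x)\|g\|_H$, Minkowski's inequality and \eqref{eq:cut} give
\begin{equation}\label{eq:sum}
\Big\|\sum_jh_j(a)\Big\|_{\mathcal H}\le Ce^{-ct}s_* .
\end{equation}

By \eqref{eq:score}, the mean feature $\mu=\E_{\gamma Q_Y}\,\xi_{\gamma P_Y}\in\mathcal H$ satisfies, for every $(w,V)$,
\begin{equation}\label{eq:embed}
\Big\|\mu-\sum_j\E_\theta\,h_j(a_\theta U(Z_j))\Big\|_{\mathcal H}\le CtT^{-1/2}s_* .
\end{equation}
Apply Lemma~\ref{lem:smooth} to $(A,\theta)\mapsto h_j(a(A,\theta))$, extended by zero outside $\mathcal K$. By \eqref{eq:shift},
\begin{equation}\label{eq:hide}
\E_{w,V}\big\|\E_\theta[h_j(a_\theta U(Z_j))-h_j(a_\theta)]\big\|_{\mathcal H}^2\le Ct^2T^{-1/4}s_*^2 .
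\end{equation}
Since $T$ is exponential in $t$, \eqref{eq:sum}, \eqref{eq:embed}, and \eqref{eq:hide} yield $\E_{w,V}\|\mu\|_{\mathcal H}^2\le Ce^{-ct}s_*^2$. The left side equals $\E\,\ksd_{\gamma P_Y}(\gamma Q_Y)^2$, as required.

\subsection{Proof of Proposition~\ref{prop:core} for dissipative targets}

Now let $N\ge3$. In place of Lemma~\ref{lem:surround}, we tilt the Gaussian score sideways near each piece of $Q_Y$.

\paragraph{Step 1: Discrete parameters.}
In Appendix~\ref{app:gauss}, replace $\W$ by the line $\R E_{31}$, set $\theta_i=0$ for $i\ge4$, and let $\theta_0$ be uniform on $\{1/T,\dots,T/T\}$. Identities \eqref{eq:conj} and \eqref{eq:shift} still hold. In the proof of Lemma~\ref{lem:smooth} we now have
\[
\Lambda(\omega)\le\frac1T+2\int_0^1\min\Big\{1,\frac2{\|\omega\|r}\Big\}dr\le\frac1T+C\|\omega\|^{-1/2}.
\]
So the lemma holds with $\varepsilon^{1/2}+1/T$ in place of $\varepsilon^{1/2}$, which suffices for \eqref{eq:hide}.

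\paragraph{Step 2: Tilted directions.}
Put $\nu(Z)=J(U(-Z)F_0)$. The matrices $\nu(0)$ and $\nu(E_{31})$ are distinct and share a nonzero $(2,2)$ entry, so they are not parallel. The two affine hyperplanes $\{v:v-\nu\perp\nu\}$ that they define in the traceless symmetric matrices therefore have the whole space as their convex hull. Choose finitely many $v_j$ from these hyperplanes whose convex hull contains zero in its interior. After a small perturbation, we obtain pairwise distinct $Z_j\in\R E_{31}$ and vectors $v_j$ with the same hull property such that $v_j-\nu_j\perp\nu_j$, where $\nu_j=\nu(Z_j)$.

Fix $(w,V)$. For distinct pairs $(\theta,j)$ and $(\theta',j')$, the unit lower triangular matrix $(a_\theta U(Z_j))^{-1}a_{\theta'}U(Z_{j'})$ either has a nonzero integer $(2,1)$ entry or equals $U(Z_{j'}-Z_j)\ne I$. By continuity of the Cholesky factorization, the balls $a_\theta U(Z_j)\cdot B(I,r_0)$ in $\SN^1$ are disjoint for some $r_0\in(0,1)$ independent of $t$, $w$, and $V$.

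In normal coordinates $z$ at $I\in\SN^1$, split $z$ into components $z_\parallel$ and $z_\perp$ relative to $\nu_j$. Define
\[
\varphi_j(z)=\ip{v_j-\nu_j}z\ \chi_1(\|z_\parallel\|/r)\ \chi_1(\|z_\perp\|/r^2),
\]
where $\chi_1$ is smooth, equals one near zero, and vanishes beyond one. For small $r$, this function is supported in the interior of $B(I,r_0)$ and has $\nabla\varphi_j(I)=v_j-\nu_j$. Its gradient is bounded independently of $r$, and its coordinate derivative along $\nu_j$ is $O(r)$. Extend it to $\SN$ independently of $u$, and define $P_Y$ by
\[
\log p_Y(x)=\text{const}-\tfrac12\rho(x,Y)^2+t\sum_{\theta,j}\varphi_j\big((a_\theta U(Z_j))^{-1}\cdot x\big).
\]

\paragraph{Step 3: Verification.}
Fix $r$ small, then $r_1\le r_0$ small, then $\lambda\in(0,\frac14]$ small, and let $t$ be large. Define $T$, $D$, $y_j$, and $Y$ as before. Estimates \eqref{eq:dir} and \eqref{eq:score} did not use Lemma~\ref{lem:surround}. They show that on the support of $\varphi_j$,
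\[
|\ip{\nabla\varphi_j}{\log_xY_{\theta,j}}|\le t/8\quad\text{and}\quad\rho(x,Y_{\theta,j})\ge t/2 .
\]
The bumps have disjoint supports, so the score of $P_Y$ satisfies $\ip{b(x)}{\log_xY}\ge\rho(x,Y)^2/2$ and $|b(x)|\le L\rho(x,Y)$ everywhere, with $L\ge1$ depending only on $N$. It equals $\log_xY$ on $B(Y,2)$.

Redefine $\beta_j=\log_xy_j+t\nabla\varphi_j$. By \eqref{eq:score}, it is within $CtT^{-1/2}$ of the score of $P_Y$ pulled back by $a_\theta U(Z_j)$ whenever $x_0\in B(I,r_1)$. There, its $\SN^1$ component divided by $t$ is as close to $v_j$ as we wish. So the convex hull of these components contains the ball of radius $\lambda t$, and \eqref{eq:balance} is solvable. Replace the radii $\frac12$ and $1$ in the definition of $\chi$ by $r_1/2$ and $r_1$. Then \eqref{eq:cut} holds, and the definition of $Q_Y$ and Step 3 of Appendix~\ref{app:gauss} apply unchanged.

\section{Proof of Theorem~\ref{thm:pos}: Multiquadric KSD detects non-convergence}\label{app:pos}

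\paragraph{Step 1: Positive definiteness.}
Real and complex hyperbolic spaces are the unit balls of $\R^l$ and $\mathbb C^l$ with the standard distance $\varrho$ given by
\begin{equation}\label{eq:ball}
\cosh^2\varrho(z,z')=\frac{|1-\ip z{z'}|^2}{(1-|z|^2)(1-|z'|^2)}.
\end{equation}
The kernel $-\log|1-\ip z{z'}|=\mathrm{Re}\sum_{j\ge1}\ip z{z'}^j/j$ is positive definite, so $\log\cosh\varrho$ is conditionally negative definite. So is the Euclidean $\psi_i$, as a Bernstein function of squared distance. It follows that $k_0=-\nabla_x\nabla_y\psi$ is positive definite and, by Schoenberg's theorem, that each $e^{-u(1+\psi_\theta)}$ is too.

Up to positive constants, the two terms of \eqref{eq:kernel} are
\begin{equation}\label{eq:mix}
k_0\int_0^\infty e^{-u(1+\psi)}u^{-1/2}du\quad\text{and}\quad\bigoplus_i\int_{[1,2]^m}\int_0^\infty\nabla_{x_i}\nabla_{y_i}e^{-u(1+\psi_\theta)}u^{-3/2}du\,d\theta .
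\end{equation}
Both are positive definite, smooth, and invariant, and $H$ contains the RKHS of each. By invariance, the fields in $H$ and in the RKHS of $k_0$ are bounded and have bounded divergence.

\paragraph{Step 2: A coercive test function.}
We use a standard consequence of the Cauchy--Schwarz inequality. If $k'=\int k_z\,\nu(dz)$, then a pointwise convergent integral $\int g_z\,\nu(dz)$ lies in the RKHS of $k'$ with squared norm at most $\int\|g_z\|_{k_z}^2\,\nu(dz)$.

Fix the center $o$ and evaluate each $\psi_i$ at $(x,o)$. The field $\nabla_{x_i}e^{-u(1+\psi_\theta)}$ has squared norm at most $e^{-u}$ for the kernel $\nabla_{x_i}\nabla_{y_i}e^{-u(1+\psi_\theta)}$. Let $\alpha=1/8$, and let $\chi\ge0$ be a nonzero smooth function with compact support in $(1,2)^m$. Define $g$ by its components
\[
g_i=\int\frac{\partial_i\chi(\theta)}{\theta_i}\int_0^\infty u^{1/2-\alpha}\,\nabla_{x_i}e^{-u(1+\psi_\theta)}\,u^{-3/2}du\,d\theta .
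\]
Since $\int_0^\infty u^{-1/2-2\alpha}e^{-u}du<\infty$, \eqref{eq:mix} shows that $g\in H$, with norm bounded independently of $o$. Evaluating the $u$ integral and integrating by parts in $\theta_i$ gives
\[
g=-\Gamma(2-\alpha)\Big(\int\chi(\theta)(1+\psi_\theta)^{\alpha-2}d\theta\Big)\sum_i\psi_i\nabla\psi_i .
\]
The integral is comparable to $(1+\rho(x,o))^{\alpha-2}$, and $-\sum_i\psi_i\nabla\psi_i=\log_xo+O(1)$. As $\dv g$ is bounded,
\begin{equation}\label{eq:coercive}
\mathcal T_Pg(x)\ge c\rho(x,o)^{1/8}-C
\end{equation}
uniformly over $\pset(\kappa,L)$. By \eqref{eq:tails}, $\sigma(P)$ is uniformly bounded, so reliability follows. Markov's inequality and \eqref{eq:coercive} also show that any sequence of samples with bounded KSD is tight.

\paragraph{Step 3: Identifying the limit.}
Suppose $\ksd_P(Q_n)\to0$, and let $\mu$ be a subsequential weak limit. For large $r$, normalize $\phi_r=c_r\int_r^{2r}e^{-u\psi}du$ so that $\int\phi_r(x,y)\,dy=1$. This is possible with polynomially bounded $c_r$, because $\psi$ is comparable to $\min(\rho,\rho^2)$.

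For $f\in C_c^\infty(M)$, set $f_r=\int\phi_r(\cdot,y)f(y)\,dy$. The kernels $\phi_r$ form an approximate identity that commutes with the Killing fields, and these span every tangent space. Hence $f_r\to f$ locally in $C^1$. At distance $\delta\ge1$ from the support of $f$, we have $|f_r|+|\nabla f_r|\le Cr^Ce^{-cr\delta}$.

Let $h=k_0(\cdot,y)v$ with $v\in T_yM$. By \eqref{eq:mix}, $f_r$ lies in the RKHS of $(1+\psi)^{-1/2}$, so $f_rh\in H$. The function $\mathcal T_P(f_rh)$ is bounded and continuous, so its $\mu$-mean is zero. It converges uniformly to $\mathcal T_P(fh)$, whose $\mu$-mean is therefore zero as well.

Since $k_0(y,y)$ is invertible, a partition of unity writes every smooth compactly supported field as a finite sum of fields $fh$. By approximation, $\E_\mu\mathcal T_Pg'=0$ for every compactly supported $C^1$ field $g'$. Taking $g'=g''/p$ gives $\int(\dv g'')\,p^{-1}d\mu=0$ for all smooth compactly supported $g''$. Thus $p^{-1}\mu$ is a constant multiple of volume, and $\mu=P$.

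\section{Proof of Theorem~\ref{thm:neg}: Invariant KSDs fail under property (T)}\label{app:neg}

Write $M=M_1\times M_2$, where $M_2$ is the factor in the hypothesis, and let $o=(o_1,o_2)$ be the center of $P$. Let $G$ be the identity component of the isometry group of $M_2$, and $K$ the stabilizer of $o_2$. Then $G$ is a noncompact simple Lie group with finite center that is not locally isomorphic to any $SO(l,1)$ or $SU(l,1)$.

We use the following theorem \citep{Cowling79,CHH88}. For such a group there are $c,C$ such that every strongly continuous unitary representation $\pi$ without nonzero invariant vectors satisfies
\begin{equation}\label{eq:cowling}
|\ip{\pi(a)v}{v'}|\le C\sqrt{d_vd_{v'}}\,\|v\|\|v'\|\,e^{-c\rho(ao_2,o_2)},\qquad a\in G,
\end{equation}
whenever $d_v=\dim\spn\pi(K)v$ and $d_{v'}$ are finite. Complexification extends this to real Hilbert spaces.

Let $\pi$ be the action of $G$ on $H$. We have $\pi(a)\Phi(x)v=\Phi(ax)a_*v$ and $\pi(a)\Psi(x)=\Psi(ax)$. The vectors $\Phi(x)v$ span a dense subspace, so $\pi$ is strongly continuous. Split $H=H_0\oplus H'$, where $H_0$ consists of the $G$-invariant fields, and split $\xi_P=\xi_0+\xi'$ accordingly.

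At a point $(x_1,o_2)$, the range of $\Phi$ and the vector $\Psi$ span a $K$-invariant space of dimension at most $d+1$. The same is true of their projections to $H'$. Every point of $M$ is a $G$-translate of such a point, so \eqref{eq:cowling} gives
\begin{equation}\label{eq:decay}
|\ip{\xi'(x)}{\xi'(x')}_H|\le C(1+|b(x)|)(1+|b(x')|)\,e^{-c\rho(x_2,x_2')}.
\end{equation}

The group $K$ fixes no nonzero tangent vector of $M_2$, so every field in $H_0$ is tangent to the slices $M_1\times\{z\}$. Let $P_z$ be the conditional law of $P$ on such a slice. By \eqref{eq:tails}, its density is at most $C\exp(C\rho(z,o_2)^2-c\rho(x_1,o_1)^2)$. Hence
\[
\E_{P_z}(1+|b|)^2\le C(1+\rho(z,o_2))^2 .
\]
The cutoff argument of Appendix~\ref{app:detect}, applied on the slice, gives $\E_{P_z}\xi_0=0$.

Let $r=C_1\log n$ with $C_1$ large. The volume of a large ball in $M_2$ lies between two growing exponentials of its radius. A maximal $r$-separated subset of $B(o_2,Cr)$ therefore has at least $n+1$ points if $C$ is large enough. At most one of them is at distance less than $r/2$ from $o_2$. Keep $n$ others, $z_1,\dots,z_n$, draw $X_i\sim P_{z_i}$ independently, and let $Q_n$ be their empirical measure.

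In the expansion of $\E\,\ksd_P(Q_n)^2$, the diagonal terms contribute at most $Cr^2/n$. The off-diagonal terms in $\xi_0$ vanish by independence. Those in $\xi'$ contribute at most $Cr^2e^{-cr}\le Cr^2/n$ by \eqref{eq:decay}. Some realization of $Q_n$ therefore has the stated properties.

\section{Proof of Proposition~\ref{prop:anchor}: Anchored KSD detects non-convergence}\label{app:anchor}

The RKHS of $k^o$ contains the field $g(x)=\log_xo/\sqrt{1+\rho(x,o)^2}$. Its Riemannian divergence is bounded, by Laplacian comparison. Hence $\mathcal T_Pg\ge c\rho(\cdot,o)-C$, and samples with vanishing KSD are tight.

The Mat\'ern RKHS is a Sobolev space, so the RKHS of $k^o$ also contains every smooth compactly supported field. The last paragraph of Appendix~\ref{app:pos} then identifies each subsequential limit as $P$.

Finally, an isometry taking $o$ to $o'$ is an orthogonal linear map between normal coordinates at these points. It therefore carries $k^o$ to $k^{o'}$ and preserves the KSD.

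\end{document}
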